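# Faster Approximation Algorithms for Base Station Placement in Sensor Networks, with a Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to place a fixed number $M$ of base stations among $N$ sensors in the plane so as to maximize network lifetime under multi-hop routing. The $(1-\varepsilon)$ approximation algorithm of Shi, Hou, and Efrat solves $O((\frac{N}{\varepsilon^2}\ln\frac{N}{\varepsilon})^M)$ linear programs, each with $\Theta(N^2)$ variables in the worst case. For integer data bounded by $U$, we give a deterministic $(1-\varepsilon)$ approximation algorithm with total running time $(N/\varepsilon^2)^M(N/\varepsilon^4)^{1+o(1)}\log^{O(1)}U$. This lowers the exponent of $N$ from at least $M+2$ to $M+1$. The same bound holds for weighted network capacity, with the lifetime requirement met up to a factor $1-\varepsilon$, or exactly if no minimum rate is imposed. We then show that the exponent for lifetime is conditionally optimal for every path loss index above 1. A running time of $N^{M+1-\delta}(\varepsilon^{-1}\log U)^{O(1)}$ with $\delta>0$ would beat exhaustive search by a polynomial factor for a quantified orthogonal vectors problem. For one base station, it would refute the Hitting Set conjecture.

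**Keywords:** Base station placement, network lifetime, network capacity, approximation algorithm, minimum-cost flow, conditional lower bound

## 1. Introduction

The energy that a sensor spends on a bit grows quickly with the distance over which the bit is sent. The positions of the base stations therefore determine which sensors must relay traffic and how long their batteries last. Good positions are hard to find, since they range over the whole plane and each choice leads to its own routing problem.

Efrat, Har-Peled, and Mitchell [10] gave the first $(1-\varepsilon)$ approximation algorithm for the lifetime objective. Shi, Hou, and Efrat [18] reduced the search space to $O(\frac{N}{\varepsilon^2}\ln\frac{N}{\varepsilon})$ points per base station and extended the approach to network capacity. Both algorithms evaluate each placement by a linear program (LP) with up to one variable per pair of sensors. With $M$ base stations, writing down these LPs already takes order $N^{M+2}$ time in the worst case. We know of no later algorithm with a smaller exponent.

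This paper has two objectives. The first is to lower the exponent. For fixed $M$ and integer data bounded by $U$, we find a $(1-\varepsilon)$ optimal placement and routing in time
$$(N/\varepsilon^2)^M\,(N/\varepsilon^4)^{1+o(1)}\log^{O(1)}U. \tag{1}$$
For one base station, fixed $\varepsilon$, and polynomially bounded data, this is almost quadratic, whereas the earlier algorithms are at least cubic. We use a search space of $O(N/\varepsilon^2)$ points. We evaluate each placement by a few minimum-cost flow computations in a sparse network, whose capacities keep every sensor within a logarithmic factor of its energy budget. The method also applies to weighted capacity, provided that the lifetime requirement may be relaxed by a factor $1-\varepsilon$ when there is a positive minimum rate.

The second objective is to explain why the exponent $M+1$ should be the final one. We reduce to the lifetime problem a covering problem on two lists of length $K$, for which exhaustive search takes about $K^{M+1}$ steps. The resulting network has an almost linear number of sensors, and the reduction works for every path loss index above 1. For $M=1$, it shows that no approximation scheme with polynomial dependence on $1/\varepsilon$ and $\log U$ is truly subquadratic, unless the Hitting Set conjecture [1] fails. For larger $M$, optimality follows from the corresponding hypothesis with $M$ chosen sets.

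Section 2 gives the model. Section 3 develops the procedure, which Sections 4 and 5 apply to lifetime and capacity. Section 6 proves the lower bound. Section 7 discusses related work and the origin of our tools, and Section 8 concludes.

## 2. Network Model and Problem Statements

We use the model of [18]. Sensor $i$ has position $p_i$, energy $e_i$, and data rate $r_i$. Sending one bit over distance $x$ costs $c(x)=\alpha+\beta x^n$, and receiving one bit costs $\rho$. A *placement* $X=(x_1,\dots,x_M)$ consists of arbitrary points of the plane. Let $c_{ij}=c(|p_i-p_j|)$. The index $0$ stands for the nearest base station, so $c_{i0}=\min_m c(|p_i-x_m|)$.

A *routing* consists of rates $f_{ij}\ge0$ such that
$$r_i+\sum_{k=1}^N f_{ki}=\sum_{j=0}^N f_{ij}\qquad(1\le i\le N). \tag{2}$$
The *load* of sensor $i$ is
$$E_i(f)=\frac1{e_i}\Big(\rho\sum_{k=1}^N f_{ki}+\sum_{j=0}^N c_{ij}f_{ij}\Big),$$
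and the *lifetime* of $f$ is $1/\max_iE_i(f)$. We consider two problems.

- In the *lifetime problem*, the rates are given. Let $T(X)$ be the best lifetime under placement $X$. The optimum is $T^*=\max_XT(X)$.
- In the *capacity problem*, a lifetime $T$ is required, and the rates are variables in $[r_{\min},r_{\max}]$. The objective is $W=\sum_iw_ir_i$, with optimum $W^*$.

The number $M$ and the rationals $\alpha>0$, $\beta>0$, $\rho\ge0$, $n\ge1$ are fixed, and hidden constants may depend on them. The $N\ge2$ sensors occupy distinct integer points of $[0,U)^2$, where $U$ is a power of two. All other data are positive integers at most $U$, except that $r_{\min}$ may be zero. We assume $0<\varepsilon\le1/2$. A positive number is *moderate* if both it and its reciprocal are $(U/\varepsilon)^{O(1)}$.

We rely on one external result.

**Fact 1** ([4, Theorem 1.1]). Consider a directed graph with $m$ arcs, integer demands and capacities bounded by $U_1$, and integer costs bounded by $U_2$, in absolute value. An exact minimum-cost flow can be computed deterministically in time $m^{1+o(1)}\log U_1\log U_2$.

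## 3. A Procedure Based on Sparse Minimum-Cost Flows

Fix a power of two $\eta=\Theta(\varepsilon)$ such that
$$(1+\eta)^{2n+2}(1+4\eta)\le1/(1-\varepsilon). \tag{3}$$
To treat both problems together, let $[\underline r_i,\bar r_i]$ be the allowed range of $r_i$, which is a single point in the lifetime problem. Let $\bar r=\sum_i\bar r_i$.

### 3.1. The Search Space

Number the sensors in farthest-first order [11]. That is, $p_k$ is a sensor farthest from $\{p_1,\dots,p_{k-1}\}$, at distance $\ell_k$, so that $\ell_2\ge\ell_3\ge\cdots$. Let $s_k$ be the power of two in $(\eta\ell_k/20,\eta\ell_k/10]$. The set $\Gamma$ consists of the sensors and, for each $k\ge2$, the points of the grid $p_k+s_k\mathbb Z^2$ within distance $11\ell_k$ of $p_k$. It has $O(N/\varepsilon^2)$ points and takes $O(N^2+N/\varepsilon^2)$ operations to build.

**Lemma 1.** For every point $x$ there is $y\in\Gamma$ with $|y-p_i|\le(1+\eta)|x-p_i|$ for all $i$.

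*Proof.* Let $p$ be a sensor nearest to $x$, and let $r=|x-p|$. Call a sensor *inner* if it is within $r/2$ of $p$, and *outer* otherwise. No inner sensor is farther from $p$ than from $x$. So if there is no outer sensor, take $y=p$.

Otherwise let $p'$ be the outer sensor closest to $p$, and let $\ell=|p-p'|>r/2$. Every outer sensor is at distance at least $\max\{r,\ell-r\}\ge\ell/2$ from $x$. It thus suffices to move $x$ by at most $\eta\ell/2$ without increasing any distance to an inner sensor. Let $h=\eta\ell/3$. If $r\le h$, take $y=p$ again.

If $r>h$, let $x'=x+(h/r)(p-x)$. For every inner sensor $p_i$, convexity gives
$$|x'-p_i|\le(1-h/r)|x-p_i|+(h/r)(r/2)\le|x-p_i|-h/2 .$$
Hence any point of $\Gamma$ within $h/2$ of $x'$ will do.

To find one, consider $p_1$ together with all $p_k$ having $\ell_k>\ell/3$. Every sensor has a representative in this set within distance $\ell/3$. The representatives of $p$ and $p'$ are distinct and at most $5\ell/3$ apart. The later of the two, $p_k$, satisfies $\ell/3<\ell_k\le5\ell/3$ and $|p_k-p|\le4\ell/3$. Therefore $|x'-p_k|<10\ell_k$, and the grid around $p_k$ has a point of $\Gamma$ within $s_k\le h/2$ of $x'$. □

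**Remark 1.** The size of $\Gamma$ is optimal for the property in Lemma 1. Take $N/3$ widely separated equilateral triangles of side 1. Moving a point near the center of a triangle by $t$, in any direction, increases its distance to some corner by $\Omega(t)$. Each triangle therefore needs $\Omega(\eta^{-2})$ points.

### 3.2. A Sparse Flow Network

Fix a placement whose points are within distance $O(U)$ of the sensors. Consider the half-open dyadic squares of $[0,U)^2$ that have side at least 1 and contain a sensor. For sensor $i$, descend from the largest square. Stop at $Q$ if it has side 1 or if $\operatorname{diam}Q\le\eta\operatorname{dist}(p_i,Q)$. Let $\mathcal Q_i$ be the set of stopping squares, excluding the one that contains $p_i$.

The squares of $\mathcal Q_i$ partition the other sensors. Every visited square of side $s$ lies within $O(s/\eta)$ of $p_i$, so only $O(\eta^{-2}\log U)$ squares are visited. Choose rationals $\tilde c_{iQ}$ and $\tilde c_{i0}$ with a common moderate denominator such that
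$$c_{ij}\le\tilde c_{iQ}\le(1+\eta)^{n+1}c_{ij}\quad(p_j\in Q\in\mathcal Q_i),\qquad c_{i0}\le\tilde c_{i0}\le(1+\eta)c_{i0}. \tag{4}$$
The *class* of $Q\in\mathcal Q_i$ is the integer $h$ with $2^h\le\tilde c_{iQ}<2^{h+1}$. There are $O(\log U)$ classes.

The vertices of the network $G$ are the sensors, a sink $0$, the squares, and the pairs $(i,h)$. Sensor $i$ has supply $\bar r_i$. Table I lists the arcs, of which there are $m=O(N\varepsilon^{-2}\log U)$.

*Table I. Arcs of $G$. The last column is used in Section 3.3.*

| Arc | Energy per unit of flow | Capacity for target load $\Lambda$ |
|---|---|---|
| $i\to(i,h)$ | none | $\Lambda e_i/2^h$ |
| $(i,h)\to Q$, for $Q\in\mathcal Q_i$ of class $h$ | $\tilde c_{iQ}$, paid by $i$ | unbounded |
| square $\to$ nonempty quadrant | none | unbounded |
| unit square $\to$ its sensor $j$ | $\rho$, paid by $j$ | $\Lambda e_j/\rho$ (unbounded if $\rho=0$) |
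| $i\to0$ | $\tilde c_{i0}$, paid by $i$ | $\Lambda e_i/\tilde c_{i0}$ |

In addition, each sensor has a free *discard arc* to the sink with capacity $\bar r_i-\underline r_i$. The rate $r_i$ of a flow $\phi$ is $\bar r_i$ minus the flow on this arc. Let $\tilde E_i(\phi)$ be the energy paid by $i$, divided by $e_i$.

**Lemma 2.** (i) Every routing $f$ gives a flow $\phi$ with the same rates, at most $\bar r$ on each arc, and $\tilde E_i(\phi)\le(1+\eta)^{n+1}E_i(f)$ for all $i$.

(ii) Every flow $\phi$ gives, in $O(m+N^2\log U)$ operations, a routing $f$ with the same rates and $E_i(f)\le\tilde E_i(\phi)$ for all $i$.

*Proof.* For (i), send $f_{ij}$ through the square of $\mathcal Q_i$ that contains $p_j$. Then cancel all cycles, which raises no load.

For (ii), split the flow entering each square in proportion to the flows leaving it. Let $\tau(Q,j)$ be the product of these proportions along the path from $Q$ down to $j$. For $p_j\in Q\in\mathcal Q_i$, let $f_{ij}$ be $\tau(Q,j)$ times the flow that $i$ sends to $Q$. By induction down the tree, every sensor sends and receives the same amounts as in $\phi$. Both load bounds follow from (4). □

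### 3.3. Balancing the Loads and the Complete Procedure

Let $\Lambda$ be a moderate target load. Call a flow *good* if $\tilde E_i\le\Lambda$ for all $i$ and no arc carries more than $\bar r$. Let $Z$ be a sufficiently large moderate integer. Round the capacities of Table I up to multiples of $1/Z$, which at most doubles them, and also cap every arc at $\bar r$. Let $F_\Lambda$ be the resulting set of feasible flows.

**Lemma 3.** Every good flow lies in $F_\Lambda$. Every flow in $F_\Lambda$ has $\tilde E_i\le\omega\Lambda$ for all $i$, where $\omega=O(\log U)$.

*Proof.* Exceeding any capacity in Table I forces some load above $\Lambda$. Conversely, in $F_\Lambda$ each class contributes at most $4\Lambda$ to $\tilde E_i$. Reception and the arc to the sink contribute at most $2\Lambda$ each. □

For a probability vector $y$ on the sensors, round the arc coefficients of $\sum_iy_i\tilde E_i$ upward to multiples of $1/Z$. For large enough $Z$, this gives a linear function $g_y$ with
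$$\sum_iy_i\tilde E_i\ \le\ g_y\ \le\ \sum_iy_i\tilde E_i+\eta\Lambda\qquad\text{on }F_\Lambda .$$
Such a function can be computed from $O(\log(U/\varepsilon))$ bits of each $y_i$. An *answer* to $y$ is a flow $\phi\in F_\Lambda$ with $g_y(\phi)\le(1+\eta)\Lambda$. A good flow is an answer to every $y$.

The next lemma is the standard exponential weights argument [15].

**Lemma 4.** One can adaptively choose $I=\lceil\omega\eta^{-2}\ln N\rceil$ vectors $y$ so that the average of any answers to them has $\tilde E_i\le(1+4\eta)\Lambda$ for all $i$.

*Proof.* Let $s_i$ be the sum of $\tilde E_i/(\omega\Lambda)$ over the answers so far, and take $y_i$ proportional to $e^{\eta s_i}$. For $x\in[0,1]$ we have $e^{\eta x}\le1+\eta(1+\eta)x$. By Lemma 3, each answer therefore multiplies $\sum_ie^{\eta s_i}$ by at most $1+\eta(1+\eta)^2/\omega$. After $I$ rounds,
$$\eta s_i\le\ln N+I\eta(1+\eta)^2/\omega .$$
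The average load is $\omega\Lambda s_i/I\le(\eta+(1+\eta)^2)\Lambda\le(1+4\eta)\Lambda$. □

**Procedure 1.**

- **Phase 1.** Construct $\Gamma$ and the families $\mathcal Q_i$.
- **Phase 2.** For each $X\in\Gamma^M$, form $G$ and choose target loads $\Lambda$.
- **Phase 3.** For each target, run Lemma 4, computing answers by Fact 1. The run *fails* if some $y$ has no answer. In that case no good flow exists.
- **Phase 4.** Convert the best average flow found into a routing by Lemma 2(ii).

After scaling, optimizing a linear function over $F_\Lambda$ is an integer minimum-cost flow problem. We will use $O(\log(U/\varepsilon))\cdot I$ such problems per placement, all with moderate data. Each placement then takes time $(N/\varepsilon^4)^{1+o(1)}\log^{O(1)}U$. Phases 1 and 4 run only once, so the procedure takes time (1).

## 4. An Approximation Algorithm for Network Lifetime

It remains to specify the targets and the answers. Here we answer $y$ by minimizing $g_y$ over $F_\Lambda$, and we find the target by bisection.

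**Theorem 1.** Under the assumptions of Section 2, a placement and a routing with lifetime at least $(1-\varepsilon)T^*$ can be computed deterministically in time (1).

*Proof.* Fix $X$, and let $\Lambda_X$ be the minimum of $\max_i\tilde E_i$ over all flows in $G$. Every sensor must transmit its own data and can do so directly. Hence $\alpha/U\le\Lambda_X\le U^{O(1)}$.

A run with $\Lambda\ge\Lambda_X$ cannot fail. Start with $\Lambda^-=0$ and an upper bound $\Lambda^+$ on $\Lambda_X$. Test the midpoint, and assign it to $\Lambda^-$ on failure and to $\Lambda^+$ on success. After $O(\log(U/\varepsilon))$ steps, $\Lambda^+-\Lambda^-\le\eta\alpha/U$, so $\Lambda^+\le(1+\eta)\Lambda_X$. The run at $\Lambda^+$ gives a flow with all loads at most $(1+\eta)(1+4\eta)\Lambda_X$.

Now apply Lemma 1 to each base station of an optimal placement. This raises each $c_{i0}$ by a factor of at most $(1+\eta)^n$. By Lemma 2(i), some $X\in\Gamma^M$ has $\Lambda_X\le(1+\eta)^{2n+1}/T^*$. Lemma 2(ii) and (3) complete the proof. □

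**Remark 2.** For very small $\varepsilon$, one may instead solve the LP of [18] for each $X\in\Gamma^M$. This takes $O((N/\varepsilon^2)^M)$ LPs, which saves a factor $\ln^M(N/\varepsilon)$ over [18] for every $\varepsilon$.

## 5. An Approximation Algorithm for Weighted Network Capacity

In this problem the target load is known in advance, but each answer must also have a large value of $W$.

**Theorem 2.** Under the assumptions of Section 2, suppose that the capacity problem is feasible. In time (1) one can deterministically compute a placement, rates in $[r_{\min},r_{\max}]$, and a routing with $W\ge(1-\varepsilon)W^*$ and lifetime at least $(1-\varepsilon)T$. If $r_{\min}=0$, the lifetime can be made at least $T$.

*Proof.* Choose $\Lambda$ between $(1+\eta)^{2n+1}/T$ and $(1+\eta)^{2n+2}/T$. By (3), every successful run gives lifetime at least $(1-\varepsilon)T$. By Lemmas 1 and 2, some $X\in\Gamma^M$ has a good flow of value $W^*$.

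We have $W^*\ge\min\{1,1/(\alpha T)\}$. This is clear if $r_{\min}\ge1$, and otherwise one sensor can transmit to a base station at its own position. Let $\xi=\varepsilon\min\{1,1/(\alpha T)\}$. Since $W$ is affine in the flow, it suffices to find, for each $y$, an answer whose value is within $\xi$ of the best answer.

Write $g=g_y$ and $b=(1+\eta)\Lambda$. First minimize $g$ to check that an answer exists. For $\mu\ge0$, let $\phi_\mu$ maximize $W-\mu g$ over $F_\Lambda$. If $g(\phi_0)\le b$, return $\phi_0$.

At the vertices of $F_\Lambda$, the values of $g$ are multiples of $Z^{-2}$. So for a sufficiently large moderate $\mu$, the flow $\phi_\mu$ minimizes $g$. In $O(\log(U/\varepsilon))$ steps, bisection finds $\mu^-<\mu^+$ with flows $\phi^-,\phi^+$ such that
$$g(\phi^-)>b\ge g(\phi^+),\qquad(\mu^+-\mu^-)\,b\le\xi/2 .$$
For any answer $\phi^*$, optimality gives $W(\phi^\pm)\ge W(\phi^*)+\mu^\pm(g(\phi^\pm)-b)$. Choose $t$ so that $\phi=t\phi^-+(1-t)\phi^+$ has $g(\phi)=b$. Then
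$$W(\phi)\ge W(\phi^*)-(\mu^+-\mu^-)(1-t)\big(b-g(\phi^+)\big)\ge W(\phi^*)-\xi/2 .$$
Rounding $t$ down to $O(\log(U/\varepsilon))$ bits keeps $g\le b$ and loses at most another $\xi/2$.

If $r_{\min}=0$, run the algorithm with $\varepsilon/2$ and multiply all rates and flows by $1-\varepsilon/2$. □

**Remark 3.** For $r_{\min}>0$, the same scaling meets the lifetime exactly and relaxes the minimum rate to $(1-\varepsilon)r_{\min}$. The analysis in [18] also scales rates down.

## 6. A Conditional Lower Bound for Network Lifetime

Throughout this section $n>1$, and newly introduced symbols are local to it. We reduce from the following problem.

**Definition 1. (Block Cover)** Divide $\{1,\dots,dM\}$ into $d$ blocks, where block $h$ is $\{(h-1)M+1,\dots,hM\}$. We are given a list $A$ of $K$ subsets of $\{1,\dots,dM\}$ and a list $B$ of $K$ nonempty subsets of $\{1,\dots,d\}$. Are there $M$ entries of $A$ whose union contains, for every $b\in B$, some block $h\in b$?

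We may pad $A$ with empty sets, $B$ with copies, and the ground set with unused blocks. So assume $K=2^L\ge2M$ and that $d$ exceeds a suitable constant.

The network consists of two binary trees. In the $B$-tree, each leaf $b$ has excess data that it must push onto some line $h\in b$. Each internal node passes on the *maximum* of its children's excesses, suitably rescaled, for each line. The $A$-tree absorbs what reaches the root. It can do so only if the base stations occupy $M$ of its leaves and these leaves cover the selected blocks.

### 6.1. Construction of the Network

**Scales.** Let $q=dM+1$, $k=q+1$, and $\theta=1/(C_0q^2L)$ for a large integer constant $C_0$. Let $R_1\ge1000$ and $R_2\ge n/\theta^2$ be large even integers, to be fixed in Lemma 5. A node $v$ at depth $j$ in either tree has
$$\text{spacing }\sigma_v=4^{L-j},\qquad\text{gap }\ell_v=R_2\sigma_v,\qquad\text{unit }u_v=R_1\ell_v .$$
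Its *flow scale* is $\kappa_v=1$ in the $A$-tree and $\kappa_v=\theta^j$ in the $B$-tree.

Choose a multiple $\ell'_v\in[\ell_v/2,\ell_v]$ of $\sigma_v$ with
$$1-\theta-\theta^2\le c(\ell'_v)/c(\ell_v)\le1-\theta. \tag{5}$$
This is possible because, as $\ell'_v$ descends from $\ell_v$ to $\ell_v/2$, the ratio falls from 1 to at most $2/3$ in steps of at most $n/R_2$.

**Layout.** Both trees are complete of depth $L$, with leaves labeled by the entries of $A$ and $B$. Node $v$ has a square $Q_v$ of side $16k$, measured in units $u_v$. Coordinates run rightward and downward from its upper left corner.

Node $v$ owns $q$ oriented *lines*. Line $t$ enters at $(4(k-t),0)$, descends to $y=4t$, and runs right to $x=15k$. Its horizontal part is *row* $t$.

The squares of the first and second child have side $4k$ and upper left corners $(5k,8k)$ and $(10k,8k)$. Line $t$ of each child is prolonged upward so that it starts on row $t$ of $v$. It meets exactly the rows $s\ge t$, at points called *crossings*. Thus row $s$ meets lines $s,s-1,\dots,1$ of the first child, in this order, and then the same lines of the second child.

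In the $B$-tree we keep only the lines $M,2M,\dots,dM$ and rename them $1,\dots,d$.

**Cuts.** To *cut* a line of $v$ at a point is to remove the open segment from distance $\ell'_v$ before the point to distance $\ell_v$ after it. We make the following cuts and connections.

1. Every row is cut at each of its crossings.
2. In the $A$-tree, the lines of each child of $v$ are also cut at distance $2u_v$ below each crossing with a row of $v$.
3. In an $A$-leaf, every row is cut at $x=5k$ and at $x=10k$. The piece between these cuts is a *stub*. A vertical segment joins the right ends of the rows, and the resulting comb is the *pad*.
4. In the $B$-leaf $b$, rows $h\notin b$ stop at $x=14k$. A vertical segment joins the right ends of the rows $h\in b$.
5. In the coordinates of the $B$-root, let $J$ be the horizontal line $y=-4$. Prolong the lines of the $B$-root up to $J$. Draw the $A$-tree in the same coordinates, reflect it in $J$, and shift it two units to the right. Prolong its root lines $1,M+1,\dots,dM+1$ to $J$. Add the segment of $J$ between the outermost of these, oriented leftward and owned by the $A$-root. Cut this segment where each $B$-root line touches it.

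The connected components of the drawing are called *wires*. Each wire belongs to one node. The first wire of a line is its *head*. At each cut, a *preceding* wire, a *following* wire, and possibly a *crossing* wire are said to *meet*. At the cut of $J$ made for $B$-line $h$, the preceding and following wires are the heads of $A$-lines $(h-1)M+1$ and $hM+1$.

Consider line $h$ of an internal $B$-node. Its head ends at the cut where line $h$ of the first child starts. The wires from there to the cut where line $h$ of the second child starts are its *middle* wires. The remaining wires are *drains*.

The following facts can be read off from the coordinates.

**Property 1.** (i) A wire of $v$ is at distance at least $\ell_v/2$ from every other wire. If one of its points is within $u_v/10$ of another wire, the two wires meet at a cut within $u_v/5$ of that point. The cuts in which it takes part are at least $u_v$ apart.

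(ii) The square $Q_v$ meets only wires of the subtree of $v$. Wires of proper descendants of $v$ lie in $Q_v$, at distance at least $u_v$ from its boundary.

**Sensors and energies.** Place sensors along the wires of $v$ at spacing $\sigma_v$. Each has *base energy* $4Mq\kappa_v(c(\sigma_v)+\rho)$. In unit time, a wire can thus carry a total of $4Mq\kappa_v$ units between any of its sensors. Three kinds of sensors receive extra energy.

- At every cut except those of $J$, the last sensor of the preceding wire is a *bridge*. A bridge of $v$ with *capacity* $C$ has extra energy $C\,c(\ell_v+\ell'_v)$. It can send a total of $C$ units to the following and crossing wires.
- The first sensor of each line of a $B$-node $w$ is a *tap*. It stands at the cut point of a parent's row or of $J$. If $v$ owns that row or $J$, the tap has extra energy $\kappa_wc(\ell_v)$.
- Each sensor of a drain has enough energy to receive all the data and send it across the whole drawing.

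In an internal $B$-node $v$, the first bridge of each line has capacity $\theta\kappa_v$, and the others have capacity $(2+\theta)\theta\kappa_v$. In the $A$-tree all capacities are $4M$, except that the bridge into stub $t$ of leaf $a$ has capacity
$$C_t(a)=2+\theta+[t\in a]-[t-1\in a].$$
Here brackets denote indicators. Note that
$$\sum_{s\le t}C_s(a)=(2+\theta)t+[t\in a]. \tag{6}$$

**Rates.** The *supply* of a wire is generated at any one of its sensors. For now, all other rates are zero.

- The head of line $t$ of the $A$-root has supply $2M-1$ if $t\in\{M+1,2M+1,\dots,dM+1\}$, and $2M$ otherwise.
- Each line of a $B$-node $v$ contributes a *regular supply* $\kappa_v$ to its head.
- Each head of an internal $B$-node $v$, and the joined wire of each $B$-leaf $v$, has an *additional supply* $\theta\kappa_v$.

### 6.2. Yes-Instances

**Claim 1.** If the Block Cover instance has a solution, then $T^*\ge1$.

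*Proof.* Let $a_1,\dots,a_M$ be a solution, and put a base station on a sensor of each of their pads. For each $b\in B$, select one covered block $h\in b$. For line $h$ of a $B$-node $v$, let $z=1$ if some leaf in the subtree of $v$ selected $h$, and $z=0$ otherwise.

The tap of this line sends $z\kappa_v$ to the preceding wire of its cut and $(1-(1-\theta)z)\kappa_v$ to the following wire. By (5), its extra energy suffices. In total it sends $\kappa_v+z\theta\kappa_v$, so the leaves are balanced.

Let $v$ be internal, let $\kappa=\theta\kappa_v$, and let $z_1,z_2$ be the values of its children, so that $z=\max\{z_1,z_2\}$. The head has supply $\kappa_v+\kappa$ and receives $z_1\kappa$. It passes the remainder $(1+z_1-z)\kappa\in[0,\kappa]$ over its bridge. The middle wires then receive
$$(2+\theta z_1+z_2-z)\kappa\le(2+\theta)\kappa$$
in total. They forward this to a drain, which transmits directly to a base station.

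Let $F_t\le2M+1$ be the resulting amount in the head of line $t$ of the $A$-root. Let $z(t)$ be the value $z$ at the $B$-root for the block containing $t$, with $z(q)=0$. Selected blocks are covered, so (6) gives
$$\sum_{s\le t}F_s\ \le\ 2Mt+\theta t+z(t)\ \le\ \sum_{i=1}^M\sum_{s\le t}C_s(a_i)\qquad(1\le t\le q).$$
Processing $s=1,\dots,q$ in order, we can therefore distribute $F_s$ among pairs $(i,t)$ with $t\le s$, so that pair $(i,t)$ receives at most $C_t(a_i)$.

The share of $(i,t)$ travels along row $s$ of the root to the crossing with line $t$ of the appropriate child. It then follows line $t$ from node to node into the pad of $a_i$. No bridge carries more than $4M$, the stub capacities hold, and no wire carries more than its base energy allows. □

### 6.3. No-Instances

Sensors may also use links that the construction does not intend. We control all links at once by duality.

A *potential* assigns a number $\pi\ge0$ to each wire. Let $S$ be the sum over all wires of supply times potential. At a cut, write $\pi_{\rm pre},\pi_{\rm fol},\pi_{\rm cr}$ for the potentials of the preceding, following, and crossing wires. The *price* of a bridge of capacity $C$ is
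$$C\max\{0,\ \pi_{\rm pre}-\pi_{\rm fol},\ 3^n(\pi_{\rm pre}-\pi_{\rm cr})\},$$
where the last term is omitted if there is no crossing wire. The price of a tap of $w$ is
$$\kappa_w\max\Big\{0,\ \pi_{\rm cr}-\pi_{\rm fol},\ \frac{\pi_{\rm cr}-\pi_{\rm pre}}{1-\theta-\theta^2}\Big\}.$$
The *surplus* is $S$ minus the sum of all prices.

A wire of $v$ is *close* to a point if their distance is less than $u_v/100$. By Property 1(i), a point is close to at most three wires. A point close to a pad is close to no other wire, except possibly a stub of the same leaf.

**Definition 2.** A potential is *admissible* for a placement $X$ if the following hold.

(a) It vanishes on drains and on wires close to a base station.

(b) On the wires of each node $v$, we have $\kappa_v\pi\le1/\theta$.

(c) There is a set of $O(L)$ *marked* nodes, containing both roots and closed under taking parents, with this property: for every unmarked $v$, the square $Q_v$ contains no base station and $\pi$ is constant on the subtree of $v$.

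**Lemma 5.** One can choose $R_1,R_2\le(qL)^{O(1)}$ so that, if $X$ has an admissible potential of surplus at least $1/2$, then $T(X)\le1-1/(4S)$.

*Proof.* Let $\pi_i$ be the potential of the wire of sensor $i$, and let $\pi_0=0$. Put $\lambda_i=\max_j(\pi_i-\pi_j)^+/c_{ij}$. For a routing of lifetime $T$, equation (2) gives
$$TS=T\sum_{i,j}f_{ij}(\pi_i-\pi_j)\le\sum_i\lambda_i\,T\sum_jc_{ij}f_{ij}\le\sum_i\lambda_ie_i. \tag{7}$$
We show that the last sum exceeds the total price by at most $1/4$. Sensors of potential zero contribute nothing.

Consider a node $v$. It has $O(q^2R_1R_2)$ sensors, each with base energy $O(q\kappa_v\sigma_v^n)$. By (a) and Property 1(i), $\lambda_i=O(\pi_i/\ell_v^n)$. By (b), the base energies therefore contribute $O(q^3\theta^{-1}R_1R_2^{1-n})$.

Node $v$ also has $O(q^2)$ bridges and taps, each with extra energy $O(\kappa_v\ell_v^n)$. Suppose the maximum defining $\lambda_i$ is attained on a wire of the same cut. Then the extra energy contributes at most the price, by (5) and $c(\ell_v+\ell'_v)\le3^nc(\ell'_v)$. Otherwise the maximum is zero or is attained at distance at least $u_v/100$, and the contribution is $O(\theta^{-1}R_1^{-n})$. So $v$ contributes at most its prices plus
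$$\zeta=O\big(q^3\theta^{-1}(R_1R_2^{1-n}+R_1^{-n})\big).$$

We use this bound only for the $O(L)$ marked nodes and their children. Any other node $w$ lies $s\ge1$ levels below an unmarked child $v$ of a marked node. By (c) and Property 1(ii), the sensors of $w$ are at distance at least $u_v=4^su_w$ from all base stations and all sensors of lower potential. The same count shows that $w$ contributes at most $4^{-sn}\zeta$. All proper descendants of $v$ together contribute at most $\sum_{s\ge1}2^s4^{-sn}\zeta\le\zeta$.

The total excess is thus $O(L\zeta)$. Since $n>1$, we can make it at most $1/4$ by choosing first $R_1$ and then $R_2$ polynomially large in $qL$. Then (7) gives $TS\le S-1/4$. □

Call a pad *served* if it is close to a base station.

**Claim 2.** If fewer than $M$ pads are served, there is an admissible potential with surplus at least $1/2$ and $S=O(q)$.

*Proof.* Give potential 0 to the $B$-tree, to all wires close to a base station, and to the stubs of served pads. Give potential 1 to all other wires. Mark the roots, the nodes whose squares contain a base station, the owners of wires close to a base station, and all their ancestors. This potential is admissible.

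At most $3M$ wires are close to base stations, so $2Mq\ge S\ge2Mq-d-O(1)$. All taps have price zero. By (6), the bridges into the stubs of a served pad have total price at most $(2+\theta)q$. Every $A$-wire other than a pad is the following or crossing wire of at most two bridges, because of the cuts in item 2. The remaining prices therefore sum to $O(1)$. The surplus is at least
$$2Mq-d-(M-1)(2+\theta)q-O(1)\ge q-O(1),$$
which exceeds $1/2$ since $d$ is large. □

**Claim 3.** If $M$ pads are served and the Block Cover instance has no solution, there is an admissible potential with surplus at least $1/2$ and $S=O(qL/\theta)$.

*Proof.* Let $a_1,\dots,a_M$ be the served leaves. Each base station is close to one of their pads, so only these pads and their stubs can be close to a base station. There is some $b\in B$ such that each block $h\in b$ contains an element $t_h\notin a_1\cup\dots\cup a_M$. Define
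$$\psi_t=|\{h\in b:t_h\ge t\}| .$$
The sequence $\psi_t$ is nonincreasing and at most $d$, and $\psi_{(h-1)M+1}-\psi_{hM+1}=[h\in b]$.

*(i) The $A$-tree.* In nodes on the paths from the root to the leaves $a_i$, give every wire of line $t$ potential $\psi_t$, except that stubs and pads get 0. Give all wires of the other nodes potential $d$.

Row $s$ crosses only lines $t\le s$, whose potentials are at least its own. So only the bridges into the stubs of the $a_i$ have positive price. By (6), their total price is
$$\sum_{i}\sum_t\psi_tC_t(a_i)=\sum_{h\in b}(2+\theta)Mt_h=(2+\theta)M\sum_t\psi_t .$$
The supplies contribute $2M\sum_t\psi_t-\sum_{h=1}^d\psi_{hM+1}$. Hence the $A$-tree has surplus at least
$$-\sum_{h=1}^d\psi_{hM+1}-O(\theta q^2). \tag{8}$$

*(ii) The $B$-tree.* Let $v_0,\dots,v_L$ be the path from the root to leaf $b$. Call the lines $h\in b$ of these nodes *critical*. Put $P_j=\theta^{-j-1}$ for $j\ge0$, and $P_{-1}=d$. Assign potentials as follows.

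- The heads of the critical lines of $v_j$ get $P_j$. So do their middle wires if $v_{j+1}$ is the second child.
- The other heads of $v_j$, and all heads of the sibling of $v_j$, get $P_{j-1}$.
- All other wires get 0.

Mark the paths to the $a_i$, the nodes $v_j$, and the siblings of the $v_j$. The potential is then admissible, and $S=O(qL/\theta)$.

Consider a tap of positive potential in a node $w$ of depth $j$. At its cut, $\pi_{\rm cr}\ge\pi_{\rm pre}\ge\pi_{\rm fol}$. With $\theta'=\theta+\theta^2$, we have
$$\frac{\pi_{\rm cr}-\pi_{\rm pre}}{1-\theta'}-(\pi_{\rm cr}-\pi_{\rm fol})=\frac{\theta'(\pi_{\rm cr}-\pi_{\rm fol})-(\pi_{\rm pre}-\pi_{\rm fol})}{1-\theta'} .$$
The regular supply of the tap's line contributes $\kappa_w\pi_{\rm cr}$. Subtracting the price of the tap leaves at least
$$\kappa_w\pi_{\rm fol}-2\kappa_w\big(\theta'\pi_{\rm cr}-(\pi_{\rm pre}-\pi_{\rm fol})\big)^+ . \tag{9}$$
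On a critical line, $\pi_{\rm cr}=P_j$ and $\pi_{\rm pre}-\pi_{\rm fol}=\theta P_j$, so the subtracted term is $2\theta$. On any other line, $\pi_{\rm cr}=P_{j-1}$, so it is at most $4\theta d$. At the root, the terms $\kappa_w\pi_{\rm fol}$ add up to $\sum_h\psi_{hM+1}$, which cancels the first term of (8).

Next consider a critical line of $v_j$ with $j<L$. Its additional supply contributes $\theta^{j+1}P_j=1$. All wires that cross its row have potential at least $P_j$, so exactly one of its bridges has positive price.

- If $v_{j+1}$ is the first child, this is the first bridge, with price 1. The net contribution is 0.
- If $v_{j+1}$ is the second child, it is the bridge into the first drain, with price $2+\theta$. The tap of the first child then has $\kappa_w\pi_{\rm fol}=1$ in (9). The net contribution is $-\theta$.

On a noncritical line, only the first bridge can have positive price, and that price is at most $3^n\theta d$. Finally, the additional supply of leaf $b$ contributes $\theta^{L+1}P_L=1$.

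Only $O(dL)$ lines of the $B$-tree have positive potential. The total surplus is therefore at least $1-O(\theta q^2L)$, with a constant that depends only on $M$ and $n$. For large $C_0$, this is at least $1/2$. □

### 6.4. The Lower Bound

**Theorem 3.** Fix $M\ge1$, $\alpha,\beta>0$, $\rho\ge0$, and $n>1$. In time $K(d\log K)^{O(1)}$, a Block Cover instance can be transformed into a lifetime instance and a number $\varepsilon$ with
$$N\le K(d\log K)^{O(1)},\qquad\varepsilon^{-1}\log U\le(d\log K)^{O(1)},$$
such that any number in $[(1-\varepsilon)^2T^*,T^*]$ determines the answer.

*Proof.* The network has $O(Kq^2R_1R_2)$ sensors at integer points. By Claims 1–3 and Lemma 5, yes-instances have $T^*\ge1$ and no-instances have $T^*\le1-\gamma$, where $\gamma=\Theta(q^{-3}L^{-2})$.

It remains to make the data positive integers. Add to every sensor a rate so small that sending it across the whole drawing adds at most $\gamma/10$ to its load. Then multiply all rates and energies by a common large number and round up, so that rounding changes each by a factor of at most $1+\gamma/10$. After translating the drawing, $\log U=O(L\log(qL))$.

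Lifetime is monotone and homogeneous in the rates and in the energies. So yes-instances now have $T^*\ge1-\gamma/5$, and no-instances have $T^*\le1-0.9\gamma$. Take $\varepsilon=\gamma/4$. □

Let $\mathrm H_M$ be the following problem. Given lists $A_1,\dots,A_M,B$ of $K$ subsets of $\{1,\dots,d\}$ each, are there $a_i\in A_i$ such that $a_1\cap\dots\cap a_M$ meets every $b\in B$? The Hitting Set conjecture [1] states that there is no $\delta>0$ such that, for every constant $C$, problem $\mathrm H_1$ with $d=C\log K$ can be solved in time $O(K^{2-\delta})$. Problem $\mathrm H_2$ is the complement of the $\forall\forall\exists$ orthogonal vectors problem, which is hypothesized in [5] to need essentially cubic time.

**Corollary 1.** Fix parameters as in Theorem 3, and let $0<\delta<1$. Suppose that a $(1-\varepsilon)$ optimal placement, or just its lifetime, can be computed in time $N^{M+1-\delta}(\varepsilon^{-1}\log U)^{O(1)}$. Then $\mathrm H_M$ can be solved in time $K^{M+1-\delta}(d\log K)^{O(1)}$. For $M=1$, the Hitting Set conjecture is then false.

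*Proof.* If $B$ contains the empty set, the answer is no. Otherwise replace each $a\in A_i$ by $\{(h-1)M+i:h\in a\}$ and merge the $M$ lists. A choice of $M$ entries covers block $h$ exactly when it has one entry from each list and all the original sets contain $h$. Now apply Theorem 3.

If only a placement is returned, project it onto $[0,U]^2$, which increases no distance to a sensor. Then evaluate it within a factor $1-\varepsilon$ as in the proof of Theorem 1. This takes time $N^{1+o(1)}(\varepsilon^{-1}\log U)^{O(1)}$. □

**Remark 4.** The hard instances have nonuniform rates and energies. For logarithmic $d$, they have $\varepsilon=1/\log^{O(1)}N$ and numbers of $O(\log N\log\log N)$ bits. The corollary does not exclude a smaller exponent of $N$ for identical sensors, or at the price of exponential dependence on $1/\varepsilon$. We do not use the exponential time hypothesis or its strong forms, which were reported false in 2026 (see [13]). Theorem 3 and Corollary 1 are reductions and hold whatever the fate of the conjectures above.

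## 7. Related Work

Early work on base station placement includes [3, 14]. Bogdanov et al. [3] proved NP-completeness for a rate maximization model and proposed heuristics. Pan et al. [14] treated single-hop transmission. Later, Arkin et al. [2] studied placement when routing is confined to shallow trees. For a fixed placement, Chang and Tassiulas [7] approximated the maximum lifetime by repeated shortest path computations.

The closest results are [10, 17, 18]. For one base station, the algorithm of [10] solves $O(\frac N{\varepsilon^4}\ln\frac N\varepsilon)$ LPs, and that of [18] solves $O(\frac N{\varepsilon^2}\ln\frac N\varepsilon)$. Shi and Hou [17] subsequently divided the plane by circles of geometrically growing cost and solved one LP per cell. The number of cells can be quadratic in $N$. All three treat the routing LP as a black box.

Several of our tools are known. Shenmaier [16] showed that sets with the property of Lemma 1 exist with size linear in $N$ for fixed $\varepsilon$. We include a direct construction because we need the dependence $\varepsilon^{-2}$. Grouping distant receivers into squares follows the idea of well-separated decompositions [6]. Exponential weights with a capacitated minimum-cost flow oracle go back to Leighton et al. [12] and to Plotkin, Shmoys, and Tardos [15]. Fact 1 is the deterministic form of the theorem of Chen et al. [8]. Our algorithmic step is to fit the energy constraints into this framework through the class capacities of Lemma 3.

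The Hitting Set conjecture was introduced in [1] to study graph radius. Chains of closely spaced radios are a familiar device in hardness proofs for range assignment [9]. To our knowledge, the reduction of Section 6 is new.

## 8. Conclusions

For a fixed number $M$ of base stations and integer data bounded by $U$, the maximum lifetime can be approximated within $1-\varepsilon$ in time $N^{M+1+o(1)}(\varepsilon^{-1}\log U)^{O(1)}$. The same holds for weighted capacity, in the sense of Theorem 2. When the path loss index exceeds 1, the exponent $M+1$ for lifetime cannot be lowered in a bound of this form without a polynomial improvement over exhaustive search for $\mathrm H_M$. The best dependence on $\varepsilon$ remains open, as does the best exponent of $N$ for constant $\varepsilon$.
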